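# NORM-FREE COMPLEXITY BOUNDS FOR SATURATING NETWORKS FROM THE PUSHFORWARD DENSITY ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent Rademacher bound for deep tanh networks combines a bound $M$ on the output density with a covering term that grows like the $L$-th power of the weight norm. We show that the weight norm can be removed. Consider all bias-free networks of width $d$ and depth $L$ whose output density is at most $M$, followed by $r$ orthonormal Lipschitz features. For Gaussian and other regular inputs, this class has Rademacher complexity $O(\sqrt{M(r+L^4d^4)/n})$, up to logarithms and a term of order $1/n$. The best norm-free bound previously available, due to Karpinski and Macintyre, has $L^4d^6$ in place of $L^4d^4$. If the weight norms are at most $\rho$, the same argument gives $L^2d^2\log\log\rho$, with arbitrary biases. The proof shows that the output density limits the saturation of every hidden neuron, and then counts networks using potential theory in complex parameter space.

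## 1 INTRODUCTION

Most generalization bounds for deep networks depend on the size of the weights. The dependence may come through a product of norms (Bartlett et al., 2017), through the logarithm of that product (Anthony & Bartlett, 1999; Long & Sedghi, 2020), or through determinants and Koopman operator norms (Hashimoto et al., 2026). For tanh networks, Anonymous (2027) proposed measuring complexity by a bound $M$ on the density of the network output. Their main result, Theorem 4.2, states

$$\mathfrak R_n(\mathcal F)\le B\sqrt{\frac{Mr}{n}}+\frac{CBL_\Phi\sqrt d\;L\rho^{L-1}R_\Theta\sqrt P}{\sqrt n},\tag{1}$$

where $\rho$ bounds the operator norms, $R_\Theta$ is the radius of the parameter set, and $P$ is the number of parameters.

In (1), the density pays only for the readout. The hidden layers are paid for by the second term, which is exponential in depth when $\rho>1$ and infinite when the weights are unrestricted. The theorem of Karpinski & Macintyre (1997) avoids weight norms, but it costs $L^4d^6$ in sample complexity and makes no use of the density. We therefore ask: *does the output density control the hidden layers as well?*

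We prove that it does. For standard Gaussian inputs and the bias-free networks of (1), with no restriction on the weights,

$$\mathfrak R_n(\mathcal F)\le B\sqrt{\frac{Mr}{n}}+\frac{CBL_\Phi\sqrt d\,\sqrt H}{\sqrt n},$$

$$H\le CL^2d^2\Big[\min\{L^2d^2,\ \log\log(3+\rho)\}+\log(2Ld)+\log\log(3\cdot2^dM)\Big].$$

Here $\rho=\infty$ is allowed. In that case $H$ is essentially $L^4d^4$, a factor $d^2$ below the Karpinski–Macintyre bound. At fixed depth, this lowers the sample complexity from cubic to quadratic in the number of parameters. For finite $\rho$, the power $\rho^{L-1}$ in (1) and the $\log\rho$ of parameter counting become $\log\log\rho$. A second form of the bound replaces the prefactor $L_\Phi\sqrt d$ by $\sqrt M$ in the leading term.

The density bound does not imply any bound on the weights, because very large weights can cancel. We show that it does imply a bound on every preactivation (Section 3). We then prove an entropy bound for networks with bounded preactivations that is insensitive to cancellation (Section 4). This second result holds for arbitrary layer widths.

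## 2 PROBLEM SETUP

**Networks.** Set $z_0=x$, $u_l=W_lz_{l-1}+b_l$, $z_l=\tanh u_l$ coordinatewise, and $f_\theta(x)=z_L$. The coordinates $u_{lj}(\theta,x)$ are the preactivations. There are $U$ neurons and $P$ parameters. Unless stated otherwise, $W_l\in\mathbb R^{d\times d}$, so $U=Ld$ and $P=Ld(d+1)$. For a parameter set $\Theta$, put

$$\rho=\sup_{\theta\in\Theta}\max_l\|W_l\|_{\rm op},\qquad \beta=\sup_{\theta\in\Theta}\max_{l,j}|u_{lj}(\theta,0)|.$$

Either may be infinite. The networks in (1) have no separate bias vectors, so $\beta=0$ for them. We keep biases explicit because a constant coordinate has no density. Throughout, $C$ denotes universal constants and $\lambda$ is Lebesgue measure.

**Pushforward density.** Let $X\sim\mu$ have density $p_X$. We assume that $f_\theta(X)$ has a density $p_\theta\le M$ for every $\theta\in\Theta$, and write $\bar M=2^dM\ge1$. Every $W_l$ is then invertible, since otherwise $f_\theta$ has a null image. Thus $f_\theta$ is injective and, almost everywhere,

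$$p_\theta(f_\theta(x))=\frac{p_X(x)}{|\det Df_\theta(x)|},\qquad |\det Df_\theta(x)|=D_\theta\prod_{l,j}\cosh^{-2}u_{lj}(\theta,x),\tag{2}$$

where $D_\theta=\prod_l|\det W_l|$.

**Regular inputs.** For $\kappa\ge1$, call $\mu$ *$\kappa$-regular* if $p_X\le e^\kappa$ and, for each $0<\varepsilon\le1/2$, there is a bounded open set $V_\varepsilon$, star-shaped about the origin, with

$$\mu(V_\varepsilon)\ge1-\varepsilon,\qquad p_X\ge e^{-\kappa/\varepsilon}\ \text{ on }V_\varepsilon.$$

The standard Gaussian is $d$-regular, with $V_\varepsilon=\{\|x\|^2<d/\varepsilon\}$. Finite mixtures of nondegenerate Gaussians are regular, as is the uniform law on a bounded convex neighborhood of the origin.

**Hypothesis class.** Let $\Phi:(-1,1)^d\to\mathbb R^r$ be $L_\Phi$-Lipschitz, with components orthonormal in $L^2(\lambda)$. With independent uniform signs $\sigma_i$, define

$$\mathcal F=\{\langle a,\Phi\circ f_\theta\rangle:\|a\|_2\le B,\ \theta\in\Theta\},\qquad \mathfrak R_n(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_ih(X_i).$$

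## 3 WEIGHTS AND SATURATION UNDER A DENSITY BOUND

This section determines what $p_\theta\le M$ says about the interior of the network. Section 3.1 shows that the weights may diverge. Section 3.2 shows that the preactivations may not.

### 3.1 THE DENSITY DOES NOT BOUND THE WEIGHTS

**Example 3.1** (Cancellation). Let $X\sim\mathcal N(0,I_2)$ and $0<s\le1$. Take no biases and

$$W_1=I,\qquad W_2=\begin{pmatrix}s&0\\2s&s^3\end{pmatrix},\qquad W_3=W_2^{-1}.$$

Taylor expansion gives $W_3\tanh(W_2y)=(y_1,\ y_2-2y_1^3)+O(s^2)$ uniformly on $[-1,1]^2$. Hence $u_2$ and $u_3$ are bounded uniformly in $s$, and $D_\theta=1$. By (2),

$$p_\theta\le C\sup_x p_X(x)\cosh^2x_1\cosh^2x_2<\infty$$

uniformly in $s$, although $\|W_2\|_{\rm op}\|W_3\|_{\rm op}\ge s^{-2}$.

This is the familiar finite-difference construction of monomials (see De Ryck et al., 2021). On this family $M$ is a constant, while (1) and the spectral and parameter-counting bounds are all infinite.

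### 3.2 THE DENSITY BOUNDS EVERY PREACTIVATION

**Theorem 3.2** (Bounded saturation). *Let $\mu$ be $\kappa$-regular and $p_\theta\le M$ on $\Theta$. For $0<\varepsilon\le1/2$, $\theta\in\Theta$ and $x\in V_\varepsilon$,*

$$\max_{l,j}|u_{lj}(\theta,x)|\le C\Big[\min\{2^{CU^2}+U\beta,\ U\log(3+\rho)\}+\frac\kappa\varepsilon+\log\bar M\Big].$$

The proof plays two estimates against each other. If some preactivation reaches a large value $S$ on $V_\varepsilon$, then (2) forces $D_\theta$ to be exponentially large in $S$. On the other hand, the network stays unsaturated on a neighborhood of the origin whose volume is only polynomially small in $S$. The image of that neighborhood must fit in the cube, which bounds $S$ (Appendix C). Only $\log S$ will enter the complexity bound.

## 4 NORM-FREE COMPLEXITY

We first convert bounded preactivations into an entropy bound (Section 4.1), and then derive the main theorem (Section 4.2).

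### 4.1 FROM BOUNDED PREACTIVATIONS TO METRIC ENTROPY

For output width $d_L$ and a probability measure $\nu$, write $\|f\|_\nu^2=d_L^{-1}\int\|f\|_2^2\,d\nu$.

**Theorem 4.1** (Entropy with unrestricted weights). *Let $\Theta$ be a set of tanh networks with fixed, arbitrary layer widths. Let $\nu$ be a finitely supported probability measure and $S\ge2$. Suppose that $|u_{lj}(\theta,tx)|\le S$ for all $l,j$, all $\theta\in\Theta$, all $x\in\operatorname{supp}\nu$ and all $t\in[0,1]$. For $0<\varepsilon\le1$, every $\varepsilon$-separated subset of $\{f_\theta:\theta\in\Theta\}$ in $\|\cdot\|_\nu$ has log-cardinality at most*

$$CPL\Big[\min\{U^2,\ \log\log(3+\rho)\}+\log(US)\Big]+CP\log\frac1\varepsilon.$$

Along a line through the origin, the size of a preactivation is controlled by finitely many of its Taylor coefficients. These coefficients are polynomials in the parameters, so they record cancellation exactly. We use them to build a plurisubharmonic function on $\mathbb C^P$ with one pole for each network in a separated set. Its growth at infinity limits the number of poles (Appendices D.1 and D.2).

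The factor $U^2$ comes from applying Khovanskii's theorem to one copy of the network, along one line. Karpinski and Macintyre apply it to $P$ copies at once and obtain $(PU)^2$. This accounts for the improvement from $P^2U^2$ to $PLU^2$.

### 4.2 LEARNING ALL PARAMETERS

Define

$$H=PL\Big[\min\{U^2+\log(1+\beta),\ \log\log(3+\rho)\}+\log(2U\kappa)+\log\log(3\bar M)\Big].$$

**Theorem 4.2** (Rademacher bound from the density alone). *Let $\mu$ be $\kappa$-regular, and let $\Theta$ be any parameter set on which $p_\theta\le M$. For every $n\ge1$,*

$$\mathfrak R_n(\mathcal F)\le B\sqrt{\frac{Mr}n}+CBL_\Phi\sqrt{\frac{dH}n}.\tag{3}$$

*Moreover, with $H'=H+PL\log^+\big(L_\Phi\sqrt{d/M}\big)$,*

$$\mathfrak R_n(\mathcal F)\le CB\sqrt{\frac{M(r+H')}n}+CBL_\Phi\sqrt d\;\frac{r+H'}n.\tag{4}$$

In particular, $\Theta$ may consist of all bias-free networks with $p_\theta\le M$. For standard Gaussian inputs this gives $H\le C(L^4d^4+L^2d^2\log\log(3\bar M))$. If $\log\rho$ and $\log\bar M$ are at most polynomial in $Ld$, then $H=O(L^2d^2\log(2Ld))$, whatever the biases. In the leading term of (4), the density sets the scale for both the readout and the hidden layers, and $L_\Phi$ appears only inside a logarithm. The proof is in Appendix D.3.

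## 5 DIMENSION REDUCTION IN THE FIRST LAYER

Theorem 4.1 does not use invertibility, so the result extends to encoders that begin by reducing the dimension.

**Corollary 5.1** (Rectangular encoders). *Let $X\sim\mathcal N(0,I_{d_0})$ with $d_0\ge d$. Let $W_1\in\mathbb R^{d\times d_0}$, and let the remaining layers be square. If $p_\theta\le M$ on $\Theta$, then (3) and (4) hold with $\kappa=d_0$, $U=Ld$ and $P=d(d_0+1)+(L-1)d(d+1)$.*

The norm-free value of $H$ is linear in $d_0$ up to a logarithm, whereas $P^2U^2$ is quadratic in $d_0$ (Appendix E).

## 6 CONCLUSION AND LIMITATIONS

For regular inputs, a bound on the output density of a bias-free tanh network controls all of its layers, with a better polynomial rate than the general theory of sigmoidal networks provides.

Several limitations remain. We prove no matching lower bound, and $L^4d^4$ may not be optimal. The input law must be regular, which neither (1) nor the Karpinski–Macintyre bound assumes. With explicit biases, one of $\beta$ and $\rho$ must be finite, although any $\beta\le2^{U^2}$ changes only the constants. For contractive weights or a very small parameter set, (1) can still be the smaller bound.

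## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked, and no experiments were run.

## A RELATED WORK AND COMPARISON OF RATES

Table 1 lists the quantity that plays the role of $H$ in a bound of order $\sqrt{H/n}$. It concerns bias-free square networks with $\rho\ge3$ and suppresses logarithms of quantities other than $\rho$.

*Table 1: Cost of learning the hidden layers.*

| Authors | Cost | Finite for $\rho=\infty$ |
|---|---|---|
| Bartlett et al. (2017) | $\rho^{2L}\,\mathrm{poly}(L,d)$ | no |
| Anonymous (2027) | $L^3d^2\rho^{2L-2}R_\Theta^2$ | no |
| Anthony & Bartlett (1999); Long & Sedghi (2020) | $L^2d^2\log\rho$ | no |
| Karpinski & Macintyre (1997) | $L^4d^6$ | yes |
| This paper (regular input, $p_\theta\le M$) | $L^2d^2\min\{L^2d^2,\log\log\rho\}$ | yes |

The density hypothesis and the term $B\sqrt{Mr/n}$ are due to Anonymous (2027). The Koopman bound of Hashimoto et al. (2026) concerns a mollified network and needs bounded preactivation ranges for tanh. Kratsios et al. (2026) prove that sample complexity is finite for all o-minimal architectures. Gharesifard (2026) and Lezeau & Lotz (2026) apply Khovanskii's theorem in input space, as we do, to study the geometry of a single network.

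Several of our tools are classical. Growth estimates for multivalent functions and the length–area method are presented by Hayman (1994). Control of such functions by their first Taylor coefficients goes back to Cartwright and Biernacki, and was developed by Roytwarf & Yomdin (1997). Gluing plurisubharmonic functions by maxima is standard (Klimek, 1991), and the pole count is that of Coman & Nivoche (2002). Our layerwise growth recursion is an analogue of the degree count of Bartlett et al. (1998). The variance step behind (4) is a standard empirical-process argument (see Giné & Koltchinskii, 2006).

## B AUXILIARY LEMMAS IN ONE COMPLEX VARIABLE

In this appendix the widths are arbitrary, and weights and biases may be complex. Fix an input $x$ and write $u_{kj}(t)=u_{kj}(\theta,tx)$ for $t\in\mathbb C$. Let $\Omega_l$ be the open set of $t$ at which, computing layer by layer, $|\operatorname{Im}u_{kj}(t)|<1$ for all $k<l$ and all $j$. The preactivations of layers $1,\dots,l$ are holomorphic on $\Omega_l$.

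Call a holomorphic function *$N$-valent* if it is constant or takes each value at most $N$ times, counted with multiplicity.

### B.1 Valence along a line

A Pfaffian chain of length $s$ and degree at most 3 on $\mathbb R^m$ is a sequence of analytic functions $g_1,\dots,g_s$ such that every partial derivative of $g_i$ is a polynomial of degree at most 3 in the coordinates and $g_1,\dots,g_i$. We use the following case of Khovanskii's theorem (Khovanskii, 1991; Gabrielov & Vorobjov, 2004, Theorem 3.1). A system of $m$ equations, each polynomial of degree at most 3 in the coordinates and such a chain, has at most $2^{s(s-1)/2}3^m(5m+1)^s$ nondegenerate real solutions.

**Lemma B.1** (Valence). *There is an integer $N$, depending only on $U$, with $U\le N\le2^{CU^2}$, such that every preactivation $F$ in layers $1,\dots,l$ is $N$-valent on every connected open subset of $\Omega_l$.*

*Proof.* For each neuron below layer $l$, write its preactivation as $y+\mathrm i\arctan s$ with $y,s$ real, and let $z\in\mathbb C$ be its output. The neuron is described by

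$$y+\mathrm i\arctan s=\text{an affine function of $t$ and earlier outputs},\qquad z(1+\mathrm is\tanh y)=\tanh y+\mathrm is.$$

Add the equation $F=w$, which is affine in $t$ and the outputs, and take real and imaginary parts. The result is a square system in at most $4U+2$ real unknowns. It has degree at most 3 over the chain formed by $\tanh y$, $(1+s^2)^{-1}$ and $\arctan s$ for all neurons. This chain has length at most $3U$ and degree at most 3.

The neuron equations have an invertible block triangular Jacobian in the neuron variables. Eliminating those variables leaves the real Jacobian of $F$, with determinant $|F'(t)|^2$. So each simple root of $F=w$ gives a nondegenerate solution, and there are at most $N=2^{CU^2}$ of these. If a nonconstant $F$ took a value more than $N$ times with multiplicity, some nearby value would have more than $N$ simple preimages. ∎

### B.2 Growth of multivalent functions

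The next lemma is classical in substance. We include a proof to track the dependence on $N$.

**Lemma B.2.** *There is an integer $K$ with $N\le K\le CN^2$ for which the following holds. Let $h=\sum a_kt^k$ be $N$-valent on the unit disc $\mathbb D$, and let $m(s)=\max_{|t|\le s}|h(t)|$. Then*

*(a) $m(s')\le(s(1-s'))^{-K}m(s)$ for $0<s<s'<1$;*

*(b) $m(1/2)\le e^K\max_{[0,1/4]}|h|$;*

*(c) $m(1/8)\le2\max_{k\le K}|a_k|$.*

*Proof.* Assume $h$ is nonconstant, and let $Z$ be its zero set, so $|Z|\le N$. On a zero-free disc, the image of $\log h$ contains no disc of radius greater than $\pi N$, because such a disc contains $N+1$ points congruent modulo $2\pi\mathrm i$. Bloch's theorem gives

$$|h'(t)/h(t)|\le CN/\operatorname{dist}(t,Z\cup\partial\mathbb D).$$

Given $s$, choose $s_1\in(s,1)$ at distance at least $(1-s)/(2N+2)$ from 1 and from the moduli of the zeros. The left derivative of $\log m$ at $s_1$ is at most $\max_{|t|=s_1}|h'/h|\le K_0/(1-s)$, where $K_0=CN^2$. Since $\log m$ is convex in $\log s$, we get $(\log m)'(s)\le K_0/(s(1-s))$ almost everywhere. Integration proves (a) with exponent $K_0$. In particular,

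$$m(1/2)\le16^{K_0}m(1/8).\tag{5}$$

The two-constants theorem in $\{|t|<1/2\}\setminus[0,1/4]$ gives $m(1/8)\le m(1/2)^{1-\omega}\max_{[0,1/4]}|h|^\omega$ for a universal $\omega>0$. With (5), this proves (b) when $K$ is a large multiple of $K_0$.

If $K\ge2K_0$, Cauchy's estimate and (5) give $\sum_{k>K}|a_k|8^{-k}\le4^{-K}m(1/2)/3\le m(1/8)/3$. Hence $\frac23m(1/8)\le\frac87\max_{k\le K}|a_k|$, which proves (c). ∎

### B.3 Passing between a segment and the origin

**Lemma B.3** (A disc of small variation). *Let $\theta$ be real and $S\ge2$. Suppose $|u_{lj}(t)|\le S$ on $[0,1]$ for all $l,j$. Then every $u_{lj}$ is holomorphic on $|t|<(8e^KS)^{-L}$ and satisfies $|u_{lj}(t)-u_{lj}(0)|\le1/2$ there.*

*Proof.* Put $t_l=(8e^KS)^{-l}$, and suppose the conclusion holds on $|t|<t_{l-1}$ for the layers below $l$. This disc lies in $\Omega_l$. Apply Lemmas B.1 and B.2(b) to $h(t)=u_{lj}(t_{l-1}t)-u_{lj}(0)$. They give $|h|\le2Se^K$ on $|t|\le1/2$, so $|h(t)|\le4Se^K|t|$ there by Schwarz's lemma. The conclusion follows for layer $l$ on $|t|<t_l$. ∎

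Let $Q=\{w:|\operatorname{Re}w|<2S,\ |\operatorname{Im}w|<1/2\}$.

**Lemma B.4** (Taylor coefficients control a segment). *Let the parameters be complex. Suppose $u_{kj}(t)\in Q$ for all $k<l$, all $j$ and all $t\in[0,1]$. For a neuron in layer $l$, write $F(t)=u_{lj}(t)-u_{lj}(0)=\sum_{k\ge1}a_kt^k$ near zero. Then*

$$\max_{[0,1]}|F|\le e^{CKUNS}\max_{1\le k\le K}|a_k|.$$

*Proof.* Let $Q'=\{|\operatorname{Re}w|<2S+1/2,\ |\operatorname{Im}w|<1\}$. Define $G_0=\{|t|<2\}$ and $G_k=\{t\in G_{k-1}:u_{kj}(t)\in Q'\text{ for all }j\}$. Let $G\subset\Omega_l$ be the component of $G_{l-1}$ that contains $[0,1]$.

By induction and the maximum principle, each $G_k$ contains the interior of every Jordan curve lying in it. So $G$ is simply connected, and there is a conformal bijection $\varphi:\mathbb D\to G$ with $\varphi(0)=0$. Consider

$$h=\big(\varphi,\ (u_{kj}\circ\varphi)_{k<l,\,j}\big):\ \mathbb D\to\Pi:=G_0\times Q'\times\dots\times Q'.$$

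This map is proper. Indeed, if $h(\xi_n)$ stays in a compact subset of $\Pi$, then every limit point of $\varphi(\xi_n)$ lies in $G_0,G_1,\dots,G_{l-1}$ in turn, and hence in $G$. By Lemma B.1 and the area formula,

$$\iint_{\mathbb D}\|h'\|^2\le\Lambda:=4\pi+UN\operatorname{area}(Q')\le CUNS.$$

Let $I=\varphi^{-1}([0,1])$, and suppose $\xi_0\in I$ has $|\xi_0|>1/2$. For $1-|\xi_0|<s<1/2$, the circle $|\xi-\xi_0|=s$ meets $I$, because $I$ connects $\xi_0$ to 0. The circle also leaves $\mathbb D$, so it contains an arc from $I$ to $\partial\mathbb D$. The image of this arc under $h$ starts at distance at least $1/2$ from $\partial\Pi$ and leaves every compact subset of $\Pi$. Its length is therefore at least $1/2$, and Cauchy–Schwarz gives $\int_{\rm arc}\|h'\|^2\ge1/(8\pi s)$. Integrating in $s$ shows that

$$I\subset\{|\xi|\le1-\delta\},\qquad\delta=\tfrac12e^{-8\pi\Lambda}.$$

Since $1\in\varphi(I)$, Koebe's growth theorem gives $|\varphi'(0)|\ge\delta^2$. By the one-quarter theorem, $G$ contains the disc $|t|<r_0:=\delta^2/4$. Schwarz's lemma gives $|\varphi(\xi)|\le2|\xi|$. Apply Lemma B.2(a) to $F\circ\varphi$ with radii $r_0/16$ and $1-\delta$, and then Lemma B.2(c) to $F(r_0\,\cdot)$:

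$$\max_{[0,1]}|F|\le(64/\delta^3)^K\max_{|t|\le r_0/8}|F|\le2(64/\delta^3)^K\max_{1\le k\le K}|a_k|.\qquad∎$$

## C PROOF FOR SECTION 3

*Proof of Theorem 3.2.* Fix $\theta$, and put $V=V_\varepsilon$ and $S=\max\{2,\ \sup_V\max_{l,j}|u_{lj}|\}$. This number is finite because $V$ is bounded. By (2),

$$\sum_{l,j}\log\cosh^2u_{lj}\le\log D_\theta+\log M+\kappa/\varepsilon$$

almost everywhere on $V$, and hence everywhere on $V$ by continuity. Each summand is at least $\max\{0,2|u_{lj}|-2\}$. Therefore

$$2S\le4+\log D_\theta+\log M+\kappa/\varepsilon.\tag{6}$$

Since $D_\theta\le\rho^U$, this proves the bound involving $\rho$.

For the other bound, let $t_*=(8e^KS)^{-L}$. As $V$ is star-shaped, Lemma B.3 applies to each $x\in V$. It gives $|u_{lj}|\le\beta+1/2$ on $t_*V$. Regularity gives $\lambda(V)\ge e^{-\kappa}/2$. The map $f_\theta$ is injective with values in the cube, so

$$2^d\ge\int_{t_*V}|\det Df_\theta|\ge D_\theta\,e^{-U(2\beta+1)}\,t_*^d\,e^{-\kappa}/2.$$

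Insert this bound on $D_\theta$ into (6), using $dL=U$:

$$2S\le C\big(UK+U\beta+\kappa/\varepsilon+\log\bar M\big)+U\log S.$$

Finally, $U\log S\le S+U\log U$, and $UK+U\log U\le2^{CU^2}$. ∎

## D PROOFS FOR SECTION 4

We abbreviate plurisubharmonic to psh. A psh function $w$ on $\mathbb C^P$ has *growth* $\gamma$ if $w(\theta)\le\gamma\log(1+\|\theta\|)+O(1)$, with no restriction on the additive constant. Maxima of psh functions are psh. Psh functions on an open cover that agree on overlaps define a psh function. We also use the following result.

**Pole count** (Coman & Nivoche, 2002). *Let $w$ be psh on $\mathbb C^P$ with growth $\gamma$, and locally bounded outside a finite set $Z$. If $w(\theta)=\log\|\theta-p\|+O(1)$ near each $p\in Z$, then $|Z|\le\gamma^P$.*

### D.1 Proof of Theorem 4.1: a potential on parameter space

**Step 1: complex coordinates.** Let $c_{lj}=u_{lj}(\theta,0)$ and $\zeta_{lj}=\tanh c_{lj}$. We use $\theta=(W,\zeta)$ as coordinates. With $\zeta_0=0$, the network reads

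$$u_l=c_l+W_l(z_{l-1}-\zeta_{l-1}).$$

Split $\Theta$ into at most $(CS)^U$ parts, on each of which $|c_{lj}-\bar c_{lj}|\le1/100$ for fixed numbers $\bar c_{lj}\in[-S,S]$. Since $U\le P$, it suffices to treat one part, which we again call $\Theta$. Define

$$\omega_{lj}(\theta)=50\cosh^2(\bar c_{lj})\,(\zeta_{lj}-\tanh\bar c_{lj}),\qquad\chi_0=\max_{l,j}\log^+|\omega_{lj}|.$$

The function $\chi_0$ is continuous and psh on $\mathbb C^P$, has growth 1, and vanishes on $\Theta$. On $\mathcal D_0=\{\chi_0<1\}$ we have $|1-\zeta_{lj}^2|\ge\frac12\cosh^{-2}\bar c_{lj}$. So $c_{lj}=\operatorname{artanh}\zeta_{lj}$ extends holomorphically to $\mathcal D_0$, with $|c_{lj}-\bar c_{lj}|\le1/9$.

Let $E=\{tx:x\in\operatorname{supp}\nu,\ 0\le t\le1\}$, a compact set. Define the open sets

$$\mathcal D_l=\{\theta\in\mathcal D_{l-1}:u_{lj}(\theta,x)\in Q\text{ for all }j\text{ and all }x\in E\}.$$

The preactivation $u_l$ is continuous on $\mathcal D_{l-1}\times E$ and holomorphic in $\theta$. On $Q$ we have $|\tanh|\le1$ and $|\tanh'|\le2$.

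**Step 2: polynomial majorants.** We claim that there are a number $A\ge2$ and finite families $J_l$ of polynomials in $\theta$, of degree at most $A$, with the following properties. Writing $|J_l|=\max\{1,\max_{p\in J_l}|p|\}$,

$$|u_{lj}|\le e^A|J_l|\ \text{ on }\mathcal D_{l-1}\times E,\qquad|J_l|\le e^A\ \text{ on }\Theta,\tag{7}$$

$$\log A\le C\big[\min\{U^2,\log\log(3+\rho)\}+\log(US)\big].\tag{8}$$

There is one construction for each term of the minimum.

For the first, let $J_l$ consist of the Taylor coefficients of orders $1,\dots,K$ of $t\mapsto u_{lj}(\theta,tx)$ at zero, over all $j$ and all $x\in\operatorname{supp}\nu$. Along such a line,

$$u_1'=W_1x,\qquad z_{lj}'=(1-z_{lj}^2)u_{lj}',\qquad u_{l+1}'=W_{l+1}z_l'.$$

First derivatives are thus polynomials in $(W,z)$ of degree at most $3L$, and $k$-th derivatives have degree at most $3Lk$. At $t=0$ we have $z=\zeta$. So $J_l$ consists of polynomials in $\theta$ of degree at most $3LK$. Lemma B.4 gives $|u_{lj}|\le S+1+e^{CKUNS}|J_l|$ on $\mathcal D_{l-1}\times E$. Lemma B.3 and Cauchy's estimate give $|J_l|\le(8e^KS)^{LK}$ on $\Theta$. Hence $A=CK^2UNS$ works.

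For the second, let $J_1$ consist of the coordinates of $W_1x$ for $x\in\operatorname{supp}\nu$. For $l\ge2$, let $J_l$ consist of the entries of $W_l$. Then $|u_{lj}|\le S+1+2U|J_l|$ on $\mathcal D_{l-1}\times E$, and $|J_l|\le2S+\rho$ on $\Theta$. Hence $A=C\log(US(3+\rho))$ works.

**Step 3: gluing across layers.** Let $g$ be the Green function of $\mathbb C\setminus[-S,S]$, defined by $g\ge0$ and

$$|w-S|+|w+S|=2S\cosh g(w).$$

It is continuous and subharmonic on $\mathbb C$, and vanishes on $[-S,S]$. Its level sets are ellipses with semiaxes $S\cosh g$ and $S\sinh g$. Consequently,

$$g(w)\le\log(1+2|w|),\qquad g(w)\le2\sqrt{\operatorname{dist}(w,[-S,S])},\qquad\{g<1/(4S)\}\subset Q.\tag{9}$$

We construct continuous psh functions $\chi_l\ge0$ on $\mathbb C^P$ such that

- $\chi_l=0$ on $\Theta$;
- $\{\chi_l<1\}\subset\mathcal D_l$;
- $\chi_l$ has growth $\gamma_l=(20SA)^l$.

Step 1 provides $\chi_0$. Given $\chi_{l-1}$, set

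$$\phi_l=\max_{j,\ x\in E}g(u_{lj}(\cdot,x)),\qquad\psi_l=\log|J_l|-A+4A\chi_{l-1}.$$

Both functions are continuous and psh, the first on $\mathcal D_{l-1}$ and the second on $\mathbb C^P$. By (7) and (9), $\phi_l\le\log|J_l|+2A$. Hence $\phi_l<\psi_l$ wherever $3/4<\chi_{l-1}<1$, and the definition

$$\chi_l=\begin{cases}\max\{\chi_{l-1},\,4S\psi_l,\,4S\phi_l\}&\text{on }\{\chi_{l-1}<1\},\\ \max\{\chi_{l-1},\,4S\psi_l\}&\text{on }\{\chi_{l-1}>3/4\}\end{cases}\tag{10}$$

is consistent. On $\Theta$ we have $\phi_l=0$ and $\psi_l\le0$, which gives the first property. The second follows from (9). The growth is at most $4S(A+4A\gamma_{l-1})\le\gamma_l$.

Write $\chi=\chi_L$, $\gamma=\gamma_L$ and $\mathcal D=\{\chi<1\}$.

### D.2 Proof of Theorem 4.1: counting separated networks

Let $\theta_1,\dots,\theta_q\in\Theta$ give networks at mutual distance at least $\varepsilon$. The map

$$Y(\theta)=\Big(\sqrt{\nu(\{x\})/d_L}\;f_\theta(x)\Big)_{x\in\operatorname{supp}\nu}$$

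is holomorphic on $\mathcal D$, with $\|Y\|\le1$. The points $Y_\alpha=Y(\theta_\alpha)$ are $\varepsilon$-separated. Put $\eta=\varepsilon^2/16$, and define, inside $\mathcal D$,

$$\Xi_\alpha=\chi+\|Y-Y_\alpha\|^2,\qquad T_\alpha=\{\Xi_\alpha<4\eta\},\qquad T'_\alpha=\{\Xi_\alpha\le3\eta\}.$$

The sets $T_\alpha$ are open and disjoint. Each $T'_\alpha$ is closed in $\mathbb C^P$, since $\Xi_\alpha$ is continuous on the closed set $\{\chi\le3\eta\}\subset\mathcal D$. These sets need not be bounded.

**Step 4: a singular function for each network.** For $\theta\in\mathcal D$, let $\Delta_\alpha(\theta)$ be the maximum of $|F(\theta)-F(\theta_\alpha)|$ as $F$ ranges over

$$u_{lj}(\cdot,x)\quad(x\in E),\qquad e^{-A}p\quad(p\in J_l),\qquad\omega_{lj},$$

for all $l,j$. Then $\Delta_\alpha$ is continuous and $\log\Delta_\alpha$ is psh. On $\mathcal D$ we have $u_{lj}\in Q$, $|\omega_{lj}|<e$ and, by (10), $|J_l|<e^{A+1}$. So $\Delta_\alpha\le4S$. Schwarz's lemma in a ball about $\theta_\alpha$ then gives $\Delta_\alpha=O(\|\theta-\theta_\alpha\|)$.

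Suppose $\Delta_\alpha\le1$ at a point of $\mathcal D$. At that point,

$$\chi_0\le\Delta_\alpha,\qquad\log|J_l|-A\le\Delta_\alpha,\qquad\phi_l\le2\sqrt{\Delta_\alpha},\qquad\|Y-Y_\alpha\|\le2\Delta_\alpha.$$

Induction in (10) gives $\chi_l\le2\gamma_l\sqrt{\Delta_\alpha}$, and hence $\Xi_\alpha\le6\gamma\sqrt{\Delta_\alpha}$. It follows that $\Xi_\alpha\ge\eta$ implies $\Delta_\alpha\ge(\eta/6\gamma)^2$ throughout $\mathcal D$.

Set $\ell_\alpha=2\log(\Delta_\alpha/4S)$ and $b=2\log(4S)+4\log(6\gamma/\eta)$. We have shown that

$$\ell_\alpha\le0,\qquad\ell_\alpha\ge-b\ \text{ on }\{\Xi_\alpha\ge\eta\},\qquad\ell_\alpha\le2\log\|\theta-\theta_\alpha\|+O(1)\ \text{ near }\theta_\alpha.\tag{11}$$

**Step 5: combining the singularities.** Define $w_0=\max\{\chi+\|Y\|^2,\ 8\chi-4\}$ on $\mathcal D$, and $w_0=8\chi-4$ on $\{\chi>3/4\}$. These agree on the overlap because $\|Y\|\le1$. So $w_0\ge0$ is psh on $\mathbb C^P$ with growth $8\gamma$. On $T_\alpha$ we have $\chi<1/4$, and therefore

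$$w_0=\Xi_\alpha+h_\alpha,\qquad h_\alpha=2\operatorname{Re}\langle Y,Y_\alpha\rangle-\|Y_\alpha\|^2.$$

The function $h_\alpha$ is pluriharmonic. With $\tau=b/\eta$, define

$$v=\begin{cases}\tau(h_\alpha+3\eta)+\ell_\alpha&\text{on }\{\Xi_\alpha<2\eta\},\\ \tau(h_\alpha+3\eta)+\max\{\ell_\alpha,\ \tau(\Xi_\alpha-3\eta)\}&\text{on }\{\eta<\Xi_\alpha<4\eta\},\\ \tau w_0&\text{outside }\bigcup_\alpha T'_\alpha.\end{cases}$$

The first two formulas agree on their overlap, where $\tau(\Xi_\alpha-3\eta)<-b\le\ell_\alpha$. The last two agree on theirs, where $\tau(\Xi_\alpha-3\eta)>0\ge\ell_\alpha$. Thus $v$ is psh on $\mathbb C^P$. It is bounded above on each $T_\alpha$, so it has growth $8\tau\gamma$.

**Step 6: isolating the poles.** Choose $R\ge\max\{1,\max_\alpha\|\theta_\alpha\|\}$, and set

$$k_\alpha(\theta)=\begin{cases}\log\|\theta-\theta_\alpha\|,&\|\theta\|\le2R,\\ \max\big\{\log\|\theta-\theta_\alpha\|,\ \log(\|\theta\|^2/5R)\big\},&\|\theta\|\ge2R.\end{cases}$$

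The first entry of the maximum dominates near $\|\theta\|=2R$, so $k_\alpha$ is psh with growth 2. The second entry dominates for $\|\theta\|\ge6R$, so all the $k_\alpha$ coincide there. Choose $s$ so that every $k_\alpha<s$ on $\|\theta\|\le6R$, and define

$$w=\max\{v,\ k_\alpha-s\}\ \text{ on }T_\alpha,\qquad w=\max\{v,\ k_1-s\}\ \text{ outside }\textstyle\bigcup_\alpha T'_\alpha.$$

On an overlap $T_\alpha\setminus T'_\alpha$ we have $v=\tau w_0\ge0$. There, both formulas equal $v$ if $\|\theta\|\le6R$, and they are identical otherwise.

So $w$ is psh with growth $8\tau\gamma$, and it is locally bounded away from $\theta_1,\dots,\theta_q$. By (11), $w=\log\|\theta-\theta_\alpha\|-s$ near $\theta_\alpha$. The pole count gives $q\le(8\tau\gamma)^P$, that is,

$$\log q\le CP\log(\gamma/\varepsilon)=CPL\log(20SA)+CP\log(1/\varepsilon).$$

Together with (8), this proves Theorem 4.1. ∎

### D.3 Proof of Theorem 4.2

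Let $\Gamma=\sqrt d\,L_\Phi$. We may assume that $\Gamma>0$ and $H<\infty$. Fix $\theta_0\in\Theta$ and put

$$g_\theta=\Phi\circ f_\theta-\Phi\circ f_{\theta_0},\qquad Z_\theta=\frac1n\sum_i\sigma_ig_\theta(X_i),\qquad\mathcal R=\mathbb E\sup_\theta\|Z_\theta\|.$$

Then $\|g_\theta\|\le2\Gamma$ pointwise. Orthonormality and $p_\theta\le M$ give $\mathbb E\langle a,\Phi(f_\theta(X))\rangle^2\le M\|a\|^2$. In particular $\mathbb E\|\Phi(f_{\theta_0}(X))\|^2\le Mr$, so

$$\mathfrak R_n(\mathcal F)\le B\sqrt{Mr/n}+B\mathcal R.\tag{12}$$

**Step 1: empirical nets.** Let $\mu_n$ be the empirical measure, and set $\xi=\sum_{j\ge1}4^j\mu_n(V_{8^{-j}}^c)$. Then $\mathbb E\xi\le1$. Given $0<\varepsilon\le2$, take the least $j\ge1$ with $4^j\ge8(1+\xi)/\varepsilon^2$. The set $V=V_{8^{-j}}$ satisfies $\mu_n(V^c)\le\varepsilon^2/8$. For $\nu=\mu_n(\cdot\mid V)$,

$$\|f_\theta-f_{\theta'}\|_{\mu_n}^2\le\|f_\theta-f_{\theta'}\|_\nu^2+\varepsilon^2/2.$$

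A maximal $\varepsilon/2$-separated set for $\nu$ is therefore an $\varepsilon$-net for $\mu_n$. Theorem 3.2 bounds all preactivations on the star-shaped set $V$, so Theorem 4.1 applies. The net has log-cardinality at most

$$h(\varepsilon)=C\Big[H+PL\log\frac{4(1+\xi)}\varepsilon\Big].$$

Jensen's inequality gives $\mathbb Eh(\varepsilon)\le C[H+PL\log^+(1/\varepsilon)]$.

**Step 2: chaining.** Condition on the sample. If $\|f_\theta-f_{\theta'}\|_{\mu_n}\le\varepsilon$, then $\|Z_\theta-Z_{\theta'}\|$ is at most $\Gamma\varepsilon$ and has mean at most $\Gamma\varepsilon/\sqrt n$. By McDiarmid's inequality, it is subgaussian about its mean with variance proxy $\Gamma^2\varepsilon^2/n$. For $h\ge1$, the maximum over $e^{2h}$ such pairs has mean at most $C\Gamma\varepsilon\sqrt{h/n}$.

Let $\mathcal N_0$ be an $\varepsilon_0$-net of log-cardinality at most $h(\varepsilon_0)$. Summing over the scales $2^{-k}\varepsilon_0$ gives

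$$\mathbb E_\sigma\sup_\theta\|Z_\theta\|\le\mathbb E_\sigma\max_{\theta\in\mathcal N_0}\|Z_\theta\|+C\Gamma\varepsilon_0\sqrt{h(\varepsilon_0)/n}.\tag{13}$$

Take $\varepsilon_0=2$ and $\mathcal N_0=\{\theta_0\}$, and average over the sample. This gives $\mathcal R\le C\Gamma\sqrt{H/n}$, and (3) follows from (12).

**Step 3: using the density as a variance bound.** Now take $\varepsilon_0=\min\{1,\sqrt M/\Gamma\}$, so that $\mathbb Eh(\varepsilon_0)\le CH'$. Let

$$\hat v=\sup_{\theta,\ \|a\|\le1}\frac1n\sum_i\langle a,g_\theta(X_i)\rangle^2.$$

The unit sphere of $\mathbb R^r$ has a $1/2$-net of size at most $5^r$. Massart's finite class lemma therefore bounds the first term on the right of (13) by $C\sqrt{\hat v\,(r+h(\varepsilon_0))/n}$.

Next, $\mathbb E\langle a,g_\theta(X)\rangle^2\le4M$ for $\|a\|\le1$, and $s\mapsto s^2$ is $4\Gamma$-Lipschitz on $[-2\Gamma,2\Gamma]$. Symmetrization and contraction give $\mathbb E\hat v\le4M+C\Gamma\mathcal R$. Averaging (13) and applying Cauchy–Schwarz yields

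$$\mathcal R\le C\sqrt{(M+\Gamma\mathcal R)(r+H')/n}.$$

Since $\mathcal R\le2\Gamma$ is finite, this implies $\mathcal R\le C\sqrt{M(r+H')/n}+C\Gamma(r+H')/n$. Inequality (4) follows from (12). ∎

## E PROOF FOR SECTION 5

*Proof of Corollary 5.1.* The matrix $W_1$ has full row rank, because the output has a density. Write $W_1=W_1'O$, where $W_1'$ is square, $OO^\top=I_d$, and $\|W_1'\|_{\rm op}=\|W_1\|_{\rm op}$. Since $OX\sim\mathcal N(0,I_d)$, the square network with first matrix $W_1'$ has output density at most $M$ under the standard Gaussian on $\mathbb R^d$.

That law is $d_0$-regular, with sets $\{\|y\|^2<d_0/\varepsilon\}$. Because $\|Ox\|\le\|x\|$, Theorem 3.2 with $\kappa=d_0$ bounds the original preactivations on the ball $\{x\in\mathbb R^{d_0}:\|x\|^2<d_0/\varepsilon\}$. This ball does not depend on $\theta$ and has probability at least $1-\varepsilon$. Theorem 4.1 allows arbitrary widths, so the argument of Appendix D.3 applies with these balls as the sets $V_\varepsilon$. ∎
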